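# Negative Vulnerability Steers Preference-CFR to a Prescribed Equilibrium in Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization (CFR) approaches the set of equilibria of a two-player zero-sum game, but its user cannot choose among them. Preference-CFR (Ju et al., 2025) adds preference and vulnerability degrees to obtain a desired playing style, without a guarantee that the style is obtained.

This paper provides a guarantee by making the vulnerability degree negative and letting it vanish. Each iteration adds one scalar bonus to the regrets of each information set. In every finite two-player zero-sum game with perfect recall, under simultaneous updates, the *current* strategy then converges to a limit that does not depend on the initial strategy. The limit is the unique optimal strategy that no other optimal strategy beats in a pairwise comparison of style. In self-play with exact feedback, a cumulative bonus of order $\sqrt t$ with a large game-dependent constant keeps CFR's $O(\sqrt t)$ regret and gives distance $O(t^{-1/2+\kappa})$ to the limit, for any chosen $\kappa>0$. With bounded unbiased sampling, any sublinear concave schedule that outgrows $\sqrt{t\log\log t}$ gives almost sure convergence. A lower bound shows that solvers using only samples cannot avoid the iterated logarithm. An extension minimizes any convex Lipschitz style loss within a given exploitability budget.

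## 1. Introduction

CFR (Zinkevich et al., 2007) and its Monte Carlo version MCCFR (Lanctot et al., 2009) are standard solvers for large games of imperfect information. Such games often have many equilibria, and many more strategies that lose very little. Ju et al. (2025) asked for the acceptable strategy closest to a user's style, and proposed Preference-CFR (Pref-CFR) to find it.

Their work leaves three questions open. Can the output be made independent of the initial strategy, as they conjecture for regret matching? Which strategy does a given preference select? Can overall targets, such as a pot-entry rate, be met without calibrating each information set by hand?

I answer these questions for a small modification of their algorithm. They subtract a tolerance from the regrets. I add a vanishing bonus, proportional to the player's own probability of reaching the information set and to a norm of her strategy there. The results, for two-player zero-sum games with perfect recall, are as follows.

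- **Selection (Theorem 4.1).** The current strategy converges to an explicitly characterized optimal strategy, with exact or bounded unbiased feedback. The opponent may run plain CFR or MCCFR. Every strategy in the relative interior of the optimal set is selected by some preference.
- **Rate (Theorem 4.2).** In self-play with exact feedback and a sufficiently large bonus constant, regret stays $O(\sqrt t)$. The current profile is within $O(t^{-1/2+\kappa})$ of the selected equilibrium.
- **Thresholds (Theorem 4.3).** The method can fail if that constant is small. Under sampling, its cost in exploitability is optimal up to an arbitrarily slowly growing factor.
- **Budgets and targets (Theorem 4.4).** An extension converges to a minimizer of any convex Lipschitz style loss among strategies of exploitability at most $\beta$. It does not need the value of the game.

**Related Work**

One line of work concerns the convergence of current strategies. Those of CFR can diverge (Lee et al., 2021). Convergence can be restored by regularizing the payoffs or the updates (Perolat et al., 2021; Sokota et al., 2023), including within CFR (Liu et al., 2023; Meng et al., 2025). In matrix games, several extragradient and predictive versions of regret matching converge to a single equilibrium (Cai et al., 2025; Nguyen et al., 2026; Li and Huang, 2026). Some of these methods are faster than the one studied here. To my knowledge, none of the results on CFR identifies the limit in advance when equilibria are not unique.

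A second line concerns selection. Leal (2026a,b) studies experimentally how the solver and its reference policy affect the equilibrium reached. Davis et al. (2019) impose convex constraints on CFR through Lagrange multipliers. For projected gradient methods, selection by vanishing regularization is classical (Bakushinskii and Polyak, 1974; Koshal et al., 2013), and anchoring is closely related (Ryu et al., 2019). I borrow that principle. I also use the relation between CFR and regularized leaders (Liu et al., 2022), and my Lyapunov function is a Fenchel coupling in the sense of Mertikopoulos and Sandholm (2016).

The new ingredient is that a purely local bonus, never propagated through the tree, produces an antisymmetric convex–concave comparison between whole strategies. This structure determines the limit and drives the proofs.

## 2. Notation and Preliminaries

### 2.1 Games

Fix a finite two-player zero-sum game with perfect recall. Definitions are given for player 1, and those for player 2 are symmetric.

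A behavioral strategy $\sigma$ determines a *realization plan* $x$. Here $x(I)$ is the product of the player's own action probabilities on the way to information set $I$, and $x_I=x(I)\sigma(I)$ is a vector indexed by the actions at $I$. I write $\sigma^x$ for a behavioral strategy with plan $x$. The plans of the two players form polytopes $X$ and $Y$. With the usual coordinate for the empty sequence, the payoff $u(x,y)$ of player 1 is bilinear.

Let $v$ be the value of the game, and define
$$\operatorname{expl}(x)=v-\min_y u(x,y),\qquad X_\beta=\{x\in X:\operatorname{expl}(x)\le\beta\}.$$
The Nash equilibria form the set $X_0\times Y_0$.

The regret of player 1 is $\mathrm{Reg}^1_t=\max_z\sum_{s\le t}[u(z,y_s)-u(x_s,y_s)]$. For the average $\bar x_t$ of $x_1,\dots,x_t$, the definitions give
$$t\operatorname{expl}(\bar x_t)\le \mathrm{Reg}^1_t+\mathrm{Reg}^2_t,\qquad \sum_{s\le t}[u(x_s,y_s)-v]\le \mathrm{Reg}^2_t. \tag{1}$$

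### 2.2 CFR and Pref-CFR

Let $v_I(\sigma,y)$ be the counterfactual value of $I$. Let $r_t(I)$ be the vector of instantaneous counterfactual regrets at iteration $t$, so that $\langle\sigma_t(I),r_t(I)\rangle=0$. The standard regret decomposition states that
$$u(z,y_t)-u(x_t,y_t)=\sum_I\langle z_I,r_t(I)\rangle \tag{2}$$
for every plan $z$. Below a single information set it reads
$$v_I(\sigma',y_t)-v_I(\sigma_t,y_t)=\sum_{J\succeq I}\pi^{\sigma'}(I,J)\,\langle\sigma'(J),r_t(J)\rangle, \tag{3}$$
where $\pi^{\sigma'}(I,J)$ is the product of the player's own probabilities from $I$ to $J$.

The regret-matching form of Pref-CFR plays action $a$ with probability proportional to $\delta(I,a)$ times the positive part of its regret. A vulnerability degree is a number subtracted from the average regrets at $I$ beforehand. Only ratios of preference degrees matter, so I normalize $\delta(I)$ to a positive probability vector and call it the *style*. Uniform $\delta$ gives CFR.

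At $I$, define
$$(p,q)=\sum_a \frac{p_aq_a}{\delta(I,a)},\qquad \|p\|=\sqrt{(p,p)}.$$
For a distribution $\sigma$, we have $\|\sigma\|=\sqrt{1+\chi^2(\sigma\,\|\,\delta(I))}\ge1$. Thus $\|\sigma\|$ measures the departure of $\sigma$ from the style.

## 3. Motivation

### 3.1 Comparing the Styles of Two Strategies

Local departures from the style must be combined across the tree. An unweighted sum counts decisions that a strategy never faces. A sum weighted by the strategy's own reach rewards it for avoiding decisions, for example by folding early. A third option is to compare two strategies on the decisions that *both* face.

Fix importance weights $w_I>0$, for instance $w_I=1$, and define
$$G(x,z)=\sum_I w_I\,x(I)z(I)\big(\|\sigma^x(I)\|-\|\sigma^z(I)\|\big)=\sum_I w_I\big(z(I)\|x_I\|-x(I)\|z_I\|\big).$$
The second expression shows that $G$ is antisymmetric, convex in $x$ and concave in $z$.

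**Definition 3.1.** A plan $z$ is a *winner* of $S\subseteq X$ if $z\in S$ and $G(x,z)\ge0$ for all $x\in S$.

This is an analogue of a maximal element for Fishburn's (1982) skew-symmetric utilities.

**Proposition 3.2.** Let $S\subseteq X$ be nonempty, compact and convex.

1. $S$ has exactly one winner.
2. Every point in the relative interior of $S$ is the winner for some style.
3. If the player acts at most once in each play of the game, the winner minimizes $\sum_Iw_I\|\sigma^x(I)\|$ over $S$. In a matrix game it is the $\chi^2$-projection of $\delta$ onto $S$.

The proof is in Appendix A.

### 3.2 Preference Degrees Alone Do Not Determine the Limit

Let the row player maximize in the game
$$\begin{pmatrix}0&2&1\\0&1&2\end{pmatrix},$$
starting from the uniform strategy. If the opponent starts with column 2, only row 1 and column 1 acquire positive regret, and they are played forever. If he starts with column 3, row 2 is played forever. This happens for every $\delta$.

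So Conjecture 3.1 of Ju et al. fails as stated, because regrets from the first round are never forgotten. A bonus that grows without bound will outweigh such terms, and a sublinear bonus will not destroy the no-regret property.

## 4. Method

### 4.1 Pref-CFR with Negative Vulnerability

A *schedule* is a positive nonincreasing sequence $\varepsilon_t\to0$. Put
$$\tau_t=\sum_{s\le t}\varepsilon_s,\qquad m_t(I)=\varepsilon_tw_Ix_t(I).$$
The player keeps a table $W$ and updates it by
$$\boxed{\;W_t(I)=W_{t-1}(I)+r_t(I)+m_t(I)\,\|\sigma_t(I)\|\,\mathbf 1,\qquad \sigma_{t+1}(I,a)\propto\delta(I,a)\,W_t(I,a)^+.\;} \tag{4}$$
If $W_t(I)$ has no positive entry, she keeps her previous strategy at $I$. The two players update simultaneously.

Two kinds of start are allowed at each $I$. Either $W_0(I)=0$ and $\sigma_1(I)$ is arbitrary, or $W_0(I)$ is any vector with a positive entry and determines $\sigma_1(I)$.

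Rule (4) is Pref-CFR with vulnerability degree $-\frac1t\sum_{s\le t}m_s(I)\|\sigma_s(I)\|$. It needs no extra traversal and no extra table. All positive results below also hold if $W_t$ is replaced by $W_t^+$ after each update, as in CFR+ (Tammelin, 2014).

Under *sampled feedback*, $r_t(I)$ and $m_t(I)$ are replaced by estimates $\hat r_t(I)$ and $\hat m_t(I)\ge0$. They must be uniformly bounded, unbiased given the past and the current profile, and satisfy $\langle\sigma_t(I),\hat r_t(I)\rangle=0$.

External-sampling MCCFR supplies such estimates. One can take $\hat m_t(I)$ to be $\varepsilon_t$ times the number of visits to $I$ during the opponent's traversal. The weight $w_I$ is then the total chance probability of the histories in $I$.

### 4.2 Analysis of the Algorithm

**Theorem 4.1 (Selection).** Let player 1 follow (4) from any allowed start. Assume $\tau_t/\sqrt t\to\infty$ under exact feedback, and $\tau_t/\sqrt{t\log\log t}\to\infty$ under sampled feedback. The following hold almost surely.

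1. Her regret against any opponent is $O(\tau_t)$. This bound also holds in expectation.
2. Suppose that player 2 has regret at most $o(\tau_t)$, or follows (4) with his own style and the same schedule and kind of feedback. Then $x_t$ converges to the winner of $X_0$.

The first kind of opponent includes plain CFR and a best responder, and under the sampled condition also plain MCCFR. The limit does not depend on which of them is used.

The factors in the bonus are chosen so that $G$ appears in the proof (Appendix B). Without the reach factor $x_t(I)$, the corresponding expression would not be convex in the plan.

With exact feedback, the bonus can be as small as CFR's own regret bound.

**Theorem 4.2 (Rate).** Let both players follow (4) with exact feedback and $\tau_t=c\sqrt t$. Each has regret $O(\sqrt t)$. For every $\kappa>0$ there is $c_0$, depending on the game, $\delta$, $w$ and $\kappa$, such that for $c\ge c_0$ and every allowed start,
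$$\|x_t-z^1\|_1+\|y_t-z^2\|_1=O(t^{-1/2+\kappa}),$$
where $z^1$ and $z^2$ are the winners of $X_0$ and $Y_0$.

The proof is in Appendix C. The next theorem, proved in Appendix D, shows that both bonus sizes have the right order.

**Theorem 4.3 (Thresholds).**

1. In rock–paper–scissors, let both players follow (4) with exact feedback, uniform $\delta$, $w=1$, zero tables and the same non-uniform initial strategy. If $\limsup\tau_t/\sqrt t<1/3$, their current strategies do not converge to the equilibrium.
2. Let a player choose between folding, which pays $0$, and calling, which pays $\pm1$ with unknown mean $\theta$. Consider any solver that sees one independent draw of this payoff per iteration and outputs a strategy $x_t$. If $x_t$ converges almost surely to a fixed strategy when $\theta=0$, then
$$\limsup_{t\to\infty}\sqrt{\frac{t}{\log\log t}}\ \sup_\theta\,\mathbb E_\theta\operatorname{expl}(x_t)>0.$$

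For comparison, the average strategy of (4) converges almost surely in these games. Its expected exploitability is $O(\tau_t/t)$ uniformly in $\theta$, for any schedule that outgrows $\sqrt{t\log\log t}$.

### 4.3 Loss Budgets and Overall Targets

Ju et al. ultimately want to minimize a style loss $f$ over $X_\beta$. Let $f$ be convex on $X$ with bounded subgradients $\nabla f$. Statistics such as the pot-entry rate against a fixed reference opponent are linear in $x$, so $f$ can be their distance from target values.

Form the *doubled game*. Player 2 first chooses publicly between the original game and a copy in which all payoffs of player 1 are lowered by $\beta$. This adapts the opt-out gadget of Burch et al. (2014), with the second copy standing in for the unknown value. Write $x_t$ for player 1's plan in the first copy.

**Theorem 4.4 (Budgets and targets).** Let $\beta\ge0$ and $0<b<a<\min\{2b,1/2\}$. In the doubled game, let player 1 follow (4) with $\varepsilon_t=t^{-a}$, under exact or sampled feedback. Let her compute regrets for her payoff minus $t^{-b}\langle\nabla f(x_t),x\rangle$. Let player 2 have regret at most $o(t^{1-a})$, as CFR and MCCFR do. Then almost surely $x_t$ converges to the winner of $\arg\min_{X_\beta}f$.

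The regrets of the added term act as automatically computed additive preferences at every information set. The style $\delta$ only breaks ties and can be left uniform. The proof is in Appendix E.

## 5. Example: Kuhn Poker

The optimal strategies of player 1 in Kuhn poker form a segment indexed by $\alpha\in[0,1/3]$ (Kuhn, 1950). She bets the jack with probability $\alpha$, bets the king with probability $3\alpha$, and calls with the queen with probability $\alpha+1/3$. Her own reach is one at these three decisions, and optimal strategies agree at all other decisions that they reach.

With $w=1$, the winner therefore minimizes
$$n_J(\alpha)+n_K(3\alpha)+n_Q(\alpha+\tfrac13),\qquad n_I(p)=\sqrt{\frac{p^2}{\delta_I}+\frac{(1-p)^2}{1-\delta_I}},$$
where $\delta_I$ is the style's probability of betting or calling. Keeping $\delta_Q=1/2$ and solving this one-dimensional problem gives the following limits. They are calculated values, not simulations.

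| Opening preference, Bet : Pass | 1 : 5 | 1 : 1 | 5 : 1 |
|---|---|---|---|
| Selected $\alpha$ | 0.07 | 0.19 | 0.30 |

## 6. Conclusion and Prospect

With a vanishing negative vulnerability, the preference degrees of Pref-CFR determine its limit, and the current strategy converges to that limit. In self-play with exact feedback this costs a constant factor in regret. Under sampling it costs a factor just above $\sqrt{\log\log t}$.

The constant $c_0$ in Theorem 4.2 depends on the game, and I have not tested the method on large games. The analysis does not cover alternating self-play, games with more than two players, or statistics measured against an opponent who is still learning.

## References

- Bakushinskii, A. B. and Polyak, B. T. (1974). On the solution of variational inequalities. *Soviet Math. Doklady* 15.
- Burch, N., Johanson, M. and Bowling, M. (2014). Solving imperfect information games using decomposition. *AAAI*.
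- Cai, Y. et al. (2025). Last-iterate convergence properties of regret-matching algorithms in games. arXiv:2311.00676.
- Davis, T., Waugh, K. and Bowling, M. (2019). Solving large extensive-form games with strategy constraints. *AAAI*.
- Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.
- Fishburn, P. C. (1982). Nontransitive measurable utility. *J. Math. Psychology* 26.
- Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- Ju, Q., Tellier, T., Sun, M., Fang, Z. and Luo, Y. (2025). Preference-CFR: Beyond Nash equilibrium for better game strategies. *ICML*. arXiv:2411.01217.
- Koshal, J., Nedić, A. and Shanbhag, U. V. (2013). Regularized iterative stochastic approximation methods for stochastic variational inequality problems. *IEEE Trans. Automatic Control* 58.
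- Kuhn, H. W. (1950). A simplified two-person poker. *Contributions to the Theory of Games* I.
- Lanctot, M., Waugh, K., Zinkevich, M. and Bowling, M. (2009). Monte Carlo sampling for regret minimization in extensive games. *NeurIPS*.
- Leal, L. (2026a). Which Nash equilibrium? Solver-dependent selection on zero-sum Nash polytopes. arXiv:2606.28308.
- Leal, L. (2026b). Steering equilibrium selection in regularized self-play via the reference policy. arXiv:2609.19820.
- Lee, C.-W., Kroer, C. and Luo, H. (2021). Last-iterate convergence in extensive-form games. arXiv:2106.14326.
- Li, B. and Huang, L. (2026). Why last-iterate scale-invariant regret matching converges linearly? arXiv:2609.38162.
- Liu, M., Ozdaglar, A., Yu, T. and Zhang, K. (2023). The power of regularization in solving extensive-form games. arXiv:2206.09495.
- Liu, W., Jiang, H., Li, B. and Li, H. (2022). Equivalence analysis between counterfactual regret minimization and online mirror descent. *ICML*.
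- Meng, L. et al. (2025). Efficient last-iterate convergence in solving extensive-form games. *NeurIPS*.
- Mertikopoulos, P. and Sandholm, W. H. (2016). Learning in games via reinforcement and regularization. *Math. Oper. Res.* 41.
- Nguyen, A. D., Anagnostides, I., Zhang, B. H. and Sandholm, T. (2026). On the convergence of alternating regret matching algorithms. arXiv:2611.02521.
- Perolat, J. et al. (2021). From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization. *ICML*.
- Ryu, E. K., Yuan, K. and Yin, W. (2019). ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems. arXiv:1905.10899.
- Sokota, S. et al. (2023). A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*.
- Tammelin, O. (2014). Solving large imperfect information games using CFR+. arXiv:1407.5042.
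- Zinkevich, M., Johanson, M., Bowling, M. and Piccione, C. (2007). Regret minimization in games with incomplete information. *NeurIPS*.

## Appendix A. The Winner Exists and Is Unique

*Part 1.* By the minimax theorem,
$$\max_{z\in S}\min_{x\in S}G(x,z)=\min_{x\in S}\max_{z\in S}G(x,z)\ge0,$$
because $G(x,x)=0$. So a winner exists.

If $z$ and $z'$ are winners, antisymmetry gives $G(z',z)=0$. Their midpoint $p$ satisfies
$$0\le G(p,z)\le\tfrac12G(z,z)+\tfrac12G(z',z)=0.$$
Hence $\|z_I+z'_I\|=\|z_I\|+\|z'_I\|$ whenever $z(I)>0$. The two behavioral strategies therefore agree wherever both plans have positive reach. Induction down the tree gives $z=z'$.

*Part 2.* A point $z$ in the relative interior has maximal support in $S$. At each $I$ with $z(I)>0$, take $\delta(I)$ proportional to $\sigma^z(I)$ on its support $A$, and positive elsewhere. If $x\in S$ reaches $I$, then $\sigma^x(I)$ is supported in $A$. By Cauchy–Schwarz,
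$$\|\sigma^x(I)\|\ge\Big(\sum_{a\in A}\delta(I,a)\Big)^{-1/2}=\|\sigma^z(I)\|.$$
So $G(x,z)\ge0$.

*Part 3.* Here $x(I)=z(I)=1$ for every $I$. ∎

## Appendix B. Proof of Convergence

Throughout the appendices, $C$ denotes positive constants that depend only on the game, $\delta$ and $w$. Constants hidden in $O(\cdot)$ may also depend on the schedule, the start and the sample path. Under exact feedback, $\hat r=r$ and $\hat m=m$.

### B.1 A Single Information Set

Fix $I$ and omit it from the notation. Define
$$\|W\|_*^2=\sum_a\delta_aW_a^2,\qquad \rho_t=\|W_t^+\|_*,\qquad g_t=\hat r_t+\hat m_t\|\sigma_t\|\mathbf 1,\qquad \gamma_t=\rho_t-\rho_{t-1}-\hat m_t.$$
For distributions $\sigma$ and $\pi$, put $k(\sigma,\pi)=1-(\sigma,\pi)/(\|\sigma\|\|\pi\|)$.

**Lemma B.1.** With or without truncation of the table:

1. $k(\sigma,\pi)\ge\|\sigma-\pi\|_1^2/C$.
2. $\langle W_t,\pi\rangle\le\langle W_t^+,\pi\rangle=\rho_t\|\pi\|\,(1-k(\sigma_{t+1},\pi))$.
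3. $\langle W_t,\sigma_{t+1}\rangle=\langle W_{t-1}+g_t,\sigma_{t+1}\rangle=\rho_t\|\sigma_{t+1}\|$.
4. $\gamma_t\ge\rho_t\,k(\sigma_{t+1},\sigma_t)\ge0$.
5. $\rho_0+\sum_{s\le t}\gamma_s\le\big(\rho_0^2+\sum_{s\le t}\|g_s\|_*^2\big)^{1/2}$.

*Proof.* For part 1, let $e=\sigma/\|\sigma\|-\pi/\|\pi\|$. Then $k(\sigma,\pi)=\|e\|^2/2$, and
$$\|\sigma-\pi\|_1\le2\|\pi\|\,\|e\|_1\le2\|\pi\|\,\|e\|.$$

Rule (4) gives
$$\delta_aW_{t,a}^+=\rho_t\,\sigma_{t+1,a}/\|\sigma_{t+1}\|, \tag{5}$$
which proves part 2. It also proves part 3 when $\rho_t>0$.

For the remaining case, use induction, starting from $\langle W_0,\sigma_1\rangle=\rho_0\|\sigma_1\|$. The induction hypothesis gives
$$\langle W_{t-1}+g_t,\sigma_t\rangle=(\rho_{t-1}+\hat m_t)\|\sigma_t\|\ge0. \tag{6}$$
If $\rho_t=0$, then $W_{t-1}+g_t\le0$ and $\sigma_{t+1}=\sigma_t$. So (6) equals zero, and part 3 follows.

Part 4 follows from (6) and part 2 with $\pi=\sigma_t$.

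Finally, (5) gives
$$\rho_t^2\le\|W_{t-1}^++g_t\|_*^2=\rho_{t-1}^2+2\rho_{t-1}\hat m_t+\|g_t\|_*^2\le(\rho_{t-1}+\hat m_t)^2+\|g_t\|_*^2.$$
Put $M_t=\sum_{s\le t}\hat m_s$ and $e_t=\rho_t-M_t=\rho_0+\sum_{s\le t}\gamma_s\ge0$. By the triangle inequality in the plane,
$$\rho_t\le\sqrt{(M_t+e_{t-1})^2+\|g_t\|_*^2}\le M_t+\sqrt{e_{t-1}^2+\|g_t\|_*^2}.$$
So $e_t^2\le e_{t-1}^2+\|g_t\|_*^2$, which proves part 5. ∎

### B.2 The Basic Inequality

For a plan $z$, define
$$E_t(z)=\sum_I\big(\rho_t(I)\|z_I\|-\langle W_t(I),z_I\rangle\big).$$
By parts 1 and 2 of Lemma B.1,
$$E_t(z)\ge\frac1C\sum_I\rho_t(I)\,z(I)\,\|\sigma_{t+1}(I)-\sigma^z(I)\|_1^2\ge0. \tag{7}$$

In iteration $s$, $\rho(I)$ grows by $\hat m_s(I)+\gamma_s(I)$, and $W(I)$ grows by at least $g_s(I)$. Under exact feedback, the bonus contributes
$$\sum_I m_s(I)\big(\|z_I\|-z(I)\|\sigma_s(I)\|\big)=-\varepsilon_sG(x_s,z)$$
to the change in $E$. Together with (2), this yields
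$$E_s(z)-E_{s-1}(z)\le\sum_I\gamma_s(I)\|z_I\|-\varepsilon_sG(x_s,z)-[u(z,y_s)-u(x_s,y_s)]. \tag{8}$$

Sampling adds the increments of finitely many martingales. These are the partial sums of $\hat r_s-r_s$, of $\hat m_s-m_s$ and of $(\hat m_s-m_s)\|\sigma_s\|$ at each $I$. Let $N_t$ be $\sqrt t$ plus their largest absolute value up to time $t$.

The increments are bounded, so Doob's inequality gives $\mathbb EN_t=O(\sqrt t)$. The maximal Azuma inequality on dyadic blocks and the Borel–Cantelli lemma give $N_t=O(\sqrt{t\log\log t})$ almost surely. Under exact feedback, $N_t=\sqrt t$.

Summing (8) and using part 5 of Lemma B.1, we obtain for all $z\in X$
$$0\le E_t(z)\le KN_t-\sum_{s\le t}\varepsilon_sG(x_s,z)-\sum_{s\le t}[u(z,y_s)-u(x_s,y_s)]. \tag{9}$$
The constant $K$ depends only on the tree, $\delta$, $w$, $W_0$, $\varepsilon_1$ and the bounds on the feedback.

### B.3 Small Energy Implies Small Distance

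For any two plans,
$$\|x_I-z_I\|_1\le|x(I)-z(I)|+z(I)\|\sigma^x(I)-\sigma^z(I)\|_1. \tag{10}$$
Iterating down the tree gives
$$\|x-z\|_1\le C\sum_Iz(I)\|\sigma^x(I)-\sigma^z(I)\|_1. \tag{11}$$

**Lemma B.2.** Let $H_t\ge\varepsilon_1$ be nondecreasing. Suppose that $E_t(z)\le H_t$ and $\rho_t(I)\ge\sum_{s\le t}m_s(I)-H_t$ for all $t\ge1$ and all $I$. Then $\|x_{t+1}-z\|_1\le C\eta_t$, where $\eta_t=\sqrt{H_t/\tau_t}$.

*Proof.* We show by induction down the tree that $|x_{t+1}(I)-z(I)|\le C\eta_t$ for all $t$. This is trivial at the player's first decisions. Suppose it holds at $I$. Since $\sum_{s=2}^t\varepsilon_s/\sqrt{\tau_{s-1}}\le2\sqrt{\tau_t}$,
$$\sum_{s\le t}\varepsilon_s|x_s(I)-z(I)|\le\varepsilon_1+C\sqrt{H_t\tau_t}\le C\tau_t\eta_t.$$
We may assume $\eta_t\le1$, so that $H_t\le\tau_t\eta_t$. Then $\rho_t(I)\ge w_I\tau_t(z(I)-C\eta_t)$.

Hence either $z(I)\le2C\eta_t$ or $\rho_t(I)\ge w_I\tau_tz(I)/2$. In both cases, using (7) in the second,
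$$z(I)\|\sigma_{t+1}(I)-\sigma^z(I)\|_1\le C\eta_t.$$
Now (10) gives $\|x_{t+1,I}-z_I\|_1\le C\eta_t$. This proves the claim for the successors of $I$, and the lemma. ∎

I will also use summation by parts. If $a_s>0$ is nonincreasing, $Q_0=0$, and $\sum_{s\le t}\phi_s\ge-Q_t$ for all $t$, then
$$\sum_{s\le t}a_s\phi_s\ge-\sum_{s\le t}a_s(Q_s-Q_{s-1}). \tag{12}$$

### B.4 Proof of Theorem 4.1

The assumptions give $N_t=o(\tau_t)$ and $\tau_t=o(t)$. Since $G$ is bounded, (9) proves part 1.

For part 2, let $z$ be the winner of $X_0$. Both regrets are at most $o(t)$, so by (1) every limit point of $\bar x_t$ lies in $X_0$. Convexity and continuity give
$$\sum_{s\le t}G(x_s,z)\ge t\,G(\bar x_t,z)\ge-o(t).$$
Apply (12) with $a_s=\varepsilon_s$ and $Q_t=\theta t+O(1)$, for arbitrary $\theta>0$. This gives
$$\sum_{s\le t}\varepsilon_sG(x_s,z)\ge-o(\tau_t). \tag{13}$$

Put $V_t=\sum_{s\le t}[u(x_s,y_s)-v]$. Since $u(z,y_s)\ge v$, inequality (9) becomes
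$$0\le E_t(z)\le o(\tau_t)+V_t.$$
If player 2 has regret at most $o(\tau_t)$, then $V_t\le o(\tau_t)$ by (1). If he follows (4), his own version of the last display reads $0\le o(\tau_t)-V_t$, with the same conclusion.

Thus $E_t(z)=o(\tau_t)$. Lemma B.2 applies with $H_t=\varepsilon_1+N_t+\max_{s\le t}E_s(z)=o(\tau_t)$, and so $x_t\to z$. ∎

## Appendix C. Proof of the Rate

The regret bound in Theorem 4.2 follows from (9). For the rest, write $p_s=(x_s,y_s)$ and $z=(z^1,z^2)$. Sums over information sets, including those defining $E$ and $G$, now cover both players. Call $I$ *reached* if $z(I)>0$.

The form
$$B\big((x,y),(x',y')\big)=u(x,y')-u(x',y)$$
is bilinear and antisymmetric, and $B(z,\cdot)\ge0$. Adding (8) for the two players gives
$$E_s(z)-E_{s-1}(z)\le\sum_I\gamma_s(I)\|z_I\|-\varepsilon_sG(p_s,z). \tag{14}$$
Put
$$d_s=\|p_s-z\|_1,\qquad a_s=d_s+\varepsilon_s,\qquad F_s=\tau_sE_s(z),\qquad \bar F_t=c^4+\max_{s\le t}F_s.$$
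We take $c\ge1$. The sequence $\tau_s\varepsilon_s$ decreases from $c^2$ to $c^2/2$. Constants $C$ do not depend on $c$.

**Step 1: entering a neighborhood of $z$.** The proof of (13) used only sublinear regrets, so (13) holds here. Also $\|g_s\|_*\le C(1+\varepsilon_s)$. Summing (14) and using part 5 of Lemma B.1 gives $E_t(z)\le(C+o(1))\sqrt t$. By Lemma B.2,
$$\limsup_t d_t\le C/\sqrt c.$$

Recall that $\rho_t=\rho_0+\sum_{s\le t}(m_s+\gamma_s)$. Take $c$ large. For all large $s$ and all reached $I$, we then have $p_{s,I}\ge z_I/2$ coordinatewise, and the two ratios
$$\frac{\rho_{s-1}(I)}{\tau_sw_Iz(I)},\qquad\frac{\|p_{s,I}\|}{\|z_I\|} \tag{15}$$
lie within $C/\sqrt c\le1/2$ of one. By (7) and (11), for large $s$ and $t$,
$$a_s\le\frac{C\sqrt{\bar F_{s-1}}}{\tau_s},\qquad \sum_{s\le t}\varepsilon_sd_s=O\big(\sqrt{\bar F_t}\,\log t\big). \tag{16}$$
It remains to show that $\bar F_t$ grows at most like a small power of $t$.

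**Step 2: a recursion for $F$.** Define the linear function
$$T(p)=\sum_{I\text{ reached}}w_I\Big(z(I)\frac{(\sigma^z(I),p_I)}{\|\sigma^z(I)\|}-p(I)\|z_I\|\Big).$$
Then $T(z)=0$, and
$$G(p,z)-T(p)=\sum_Iw_Iz(I)\|p_I\|\,k(\sigma^p(I),\sigma^z(I)).$$
The right side is of second order near $z$. Since $z$ is the pair of winners, $T\ge0$ on the set of equilibria.

For large $s$, the table $W_{s-1}$ is positive on the support of $z$. Part 2 of Lemma B.1 then gives
$$E_{s-1}(z)=\sum_I\rho_{s-1}(I)\|z_I\|\,k(\sigma_s(I),\sigma^z(I)).$$
Comparing the last two displays by means of (15),
$$\tau_s[G(p_s,z)-T(p_s)]\ge(1-C/\sqrt c)\,E_{s-1}(z).$$
Now $F_s-F_{s-1}=\varepsilon_sE_{s-1}(z)+\tau_s[E_s(z)-E_{s-1}(z)]$ and $\varepsilon_s/\tau_{s-1}\le1/s$. So (14) gives, for large $s$,
$$F_s-F_{s-1}\le\frac C{\sqrt c}\,\frac{F_{s-1}}s-\tau_s\varepsilon_sT(p_s)+C\tau_s\sum_{I\text{ reached}}\gamma_s(I). \tag{17}$$

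**Step 3: the terms $\gamma_s$.** Put $h_s(J)=\|\sigma_{s+1}(J)-\sigma_s(J)\|_1$. At any $J$, parts 1–3 of Lemma B.1 give
$$\gamma_s\|\sigma_{s+1}\|\le\langle r_s,\sigma_{s+1}\rangle+C\varepsilon_sh_s-\rho_{s-1}h_s^2/C.$$
Fix $I$, say of player 1. Multiply by $\pi^{\sigma_{s+1}}(I,J)$ and sum over $J\succeq I$. The left side is at least $\gamma_s(I)$. By (3), the regret terms sum to $v_I(\sigma_{s+1},y_s)-v_I(\sigma_s,y_s)$.

Replacing $y_s$ by $z^2$ changes this difference by at most $Cd_s\sum_J\pi^{\sigma_{s+1}}(I,J)h_s(J)$. This follows from bilinearity and from (11) applied below $I$. With
$$\psi_s=\max_\sigma v_I(\sigma,z^2)-v_I(\sigma_s,z^2)\in[0,C],$$
we obtain
$$\gamma_s(I)\le\psi_s-\psi_{s+1}+\sum_{J\succeq I}\pi^{\sigma_{s+1}}(I,J)\Big[Ca_sh_s(J)-\frac{\rho_{s-1}(J)h_s(J)^2}C\Big]. \tag{18}$$
Each $\rho_s(J)$ is nondecreasing. If it is always zero, then $h_s(J)=0$, and we ignore that $J$. We draw two consequences from (18).

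*All information sets.* If $\rho_s(J)\to\infty$, the bracket is at most $Ca_s^2/\rho_{s-1}(J)=o(a_s^2)$. If $\rho_s(J)$ is bounded, part 4 of Lemma B.1 gives $\sum_sh_s(J)^2<\infty$, and we bound $\sum_s a_sh_s(J)$ by Cauchy–Schwarz. Since $\sum_s a_s^2=\infty$, for every $I$
$$\sum_{s\le t}\gamma_s(I)=o\Big(\sum_{s\le t}a_s^2\Big). \tag{19}$$

*Reached information sets.* Since $z^1$ is a best response to $z^2$, the strategy $\sigma^z$ attains the maximum in $\psi_s$. So $\psi_s\le Cd_s$ for large $s$. Summation by parts and (16) give
$$\sum_{s\le t}\tau_s(\psi_s-\psi_{s+1})\le O\big(\sqrt{\bar F_t}\log t\big).$$

Also $\pi^{\sigma_{s+1}}(I,J)\le Cp_{s+1}(J)$ for large $s$, and
$$\varepsilon_{s+1}w_Jp_{s+1}(J)\le\rho_{s+1}(J)-\rho_s(J).$$
The increments of $\rho_s(J)$ are bounded, so $\rho_{s+1}(J)/\rho_{s-1}(J)\to1$ whether or not $\rho_s(J)$ is bounded. For large $s$, the sum in (18) is therefore at most
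$$Ca_s^2\sum_J\frac{p_{s+1}(J)}{\rho_{s-1}(J)}\le\frac{Ca_s^2\lambda_s}{\varepsilon_{s+1}},\qquad \lambda_s=\sum_J\log\frac{\rho_{s+1}(J)}{\rho_s(J)}\ge0.$$
Let $s_0$ be a time after which all statements made for large $s$ hold. By (16),
$$\sum_{s\le t}\tau_s\gamma_s(I)\le O\big(\sqrt{\bar F_t}\log t\big)+\frac C{c^2}\sum_{s=s_0}^t\lambda_s\bar F_{s-1}. \tag{20}$$

**Step 4: the linear term.** We claim that there are a profile $q$ and a number $\theta>0$ such that
$$T(q)=0,\qquad B(q,p)+\theta T(p)\ge0\quad\text{for all }p\in X\times Y. \tag{21}$$

Take distinct numbers $\theta_j\downarrow0$. The minimax theorem gives profiles $q_j$ such that
$$\ell_j(p)=B(q_j,p)+\theta_j[T(p)-T(q_j)]\ge0\quad\text{for all }p.$$
Pass to a convergent subsequence that lies in the relative interior of a single face of $X\times Y$. Since $\ell_j(q_j)=0$, each $\ell_j$ vanishes on that face. Hence
$$0=\ell_i(q_j)+\ell_j(q_i)=(\theta_i-\theta_j)[T(q_j)-T(q_i)],$$
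so $T(q_j)$ is constant. The limit of the $q_j$ is an equilibrium, so this constant is nonnegative. It is nonpositive because $\ell_j(z)\ge0$. This proves (21).

Let $b_t(I)=\sum_{s\le t}\varepsilon_sw_I\|p_{s,I}\|$ be the cumulative bonus. By (2) and (4),
$$\sum_{s\le t}B(q,p_s)\le O(1)+\sum_I\big[\langle W_t^+(I),q_I\rangle-b_t(I)q(I)\big].$$
Let $L_t=1+\sum_{s\le t}\varepsilon_sd_s+\sum_I\sum_{s\le t}\gamma_s(I)$. At every $I$,
$$\rho_t(I)=\tau_tw_Iz(I)+O(L_t),\qquad b_t(I)=\tau_tw_I\|z_I\|+O(L_t).$$
At reached $I$ we also have $\sigma_{t+1}(I)=\sigma^z(I)+O(d_{t+1})$. Substituting (5) gives
$$\sum_{s\le t}B(q,p_s)\le\tau_tT(q)+O(L_t+\tau_td_{t+1}).$$
Combine this with (21), (16) and (19), and apply (12) with the bounded decreasing weights $\tau_s\varepsilon_s$. The result is
$$-\sum_{s\le t}\tau_s\varepsilon_sT(p_s)\le O\big(\sqrt{\bar F_t}\log t\big)+o\Big(\sum_{s\le t}a_s^2\Big). \tag{22}$$

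**Step 5: conclusion.** By (16), $a_s^2\le C\bar F_{s-1}/s$ for $s\ge s_0$. Sum (17), and insert (20) and (22). The resulting bound is nondecreasing in $t$, so
$$\bar F_t\le O\big(\sqrt{\bar F_t}\log t\big)+\frac C{\sqrt c}\sum_{s=s_0}^t\Big(\frac1s+\lambda_s\Big)\bar F_{s-1}.$$
The first term is at most $\bar F_t/2+O(\log^2t)$. The sum of the $\lambda_s$ telescopes and $\rho_t=O(\sqrt t)$, so $\sum_{s=s_0}^t\lambda_s\le C\log t+O(1)$.

The discrete Gronwall inequality now gives
$$\bar F_t=O\big(t^{C/\sqrt c}\log^2t\big).$$
By (16), $d_t=O(t^{-1/2+\kappa})$ once $c$ is large enough. ∎

## Appendix D. Proof of the Thresholds

### D.1 Exact Feedback

Let $A$ be the rock–paper–scissors matrix, with entries $0$ and $\pm1$. The two players stay identical. Their table is $W_t=R_t+b_t\mathbf 1$, where
$$R_t=\sum_{s\le t}A\sigma_s\perp\mathbf 1,\qquad 0<b_t\le\sqrt3\,\tau_t.$$

First, $R_t$ is never zero. We have $R_1\ne0$ by assumption. If $R_t=0$ with $t\ge2$, then $W_{t-1}=b_{t-1}\mathbf 1-A\sigma_t$, so
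$$\rho_{t-1}\le\rho_{t-1}\|\sigma_t\|=\langle W_{t-1},\sigma_t\rangle=b_{t-1}.$$
But $\rho_{t-1}$ is the root mean square of $W_{t-1}^+$, and $b_{t-1}$ is the mean of $W_{t-1}$. This forces $R_{t-1}=0$, and eventually $R_1=0$.

Suppose that $\sigma_t$ tends to the uniform strategy. Eventually $W_t>0$, so $\sigma_{t+1}=W_t/(3b_t)$ and $\|R_t\|_2\le3b_t=O(\sqrt t)$. Since $AR_t\perp R_t$ and $\|AR_t\|_2^2=3\|R_t\|_2^2$,
$$\|R_{t+1}\|_2^2=\Big(1+\frac1{3b_t^2}\Big)\|R_t\|_2^2\ge\Big(1+\frac1{9\tau_t^2}\Big)\|R_t\|_2^2.$$
If $\limsup\tau_t^2/t<1/9$, then $\|R_t\|_2^2$ grows faster than $t$, a contradiction. ∎

### D.2 Sampled Feedback

The argument follows Farrell's (1964) lower bound for sequential tests. Identify $x_t$ with the probability of calling. Assume that its limit under $\theta=0$ is at least $1/2$. The other case is symmetric, with positive $\theta$. Put
$$t_j=2^{j^2},\qquad \theta_j=-\sqrt{\frac{\log j}{2t_j}},\qquad B_j=\{x_{t_j}<1/4\}.$$

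Suppose that the limit superior in the theorem is zero. Under $\theta_j$ we have $\operatorname{expl}(x)=|\theta_j|x$, and $\log\log t_j\sim2\log j$. Hence $\mathbb P_{\theta_j}(B_j)\to1$.

By almost sure convergence, there is $n$ with $\mathbb P_0(\bigcup_{j\ge n}B_j)\le1/4$. The relative entropy of $t$ draws under $\theta$ with respect to $t$ draws under $0$ is at most $t\theta^2$. Since $t_{j-1}\theta_j^2\to0$, Pinsker's inequality gives
$$\mathbb P_{\theta_j}\Big(\bigcup_{n\le i<j}B_i\Big)\le\frac14+o(1).$$

The disjoint events $A_j=B_j\setminus\bigcup_{n\le i<j}B_i$ therefore satisfy $\mathbb P_{\theta_j}(A_j)\ge1/2$ for large $j$. By the data processing inequality,
$$\tfrac12\log\frac1{\mathbb P_0(A_j)}-\log2\le t_j\theta_j^2=\tfrac12\log j.$$
So $\mathbb P_0(A_j)\ge1/(4j)$ for all large $j$, which is impossible for disjoint events. ∎

## Appendix E. Convergence Under a Loss Budget

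In the doubled game, a pair of plans $(x,x')$ guarantees
$$\min\{v-\operatorname{expl}(x),\ v-\beta-\operatorname{expl}(x')\}.$$
The value is therefore $v-\beta$, and the optimal set is $X_\beta\times X_0$. The function $G$ is a sum over the two copies, so the winner of a product set is the pair of winners.

It thus suffices to prove, in an arbitrary game, that the modified rule converges to the winner $z$ of $S=\arg\min_{X_0}f$.

Put $\mu_s=s^{-b}$. Apply (9) to the modified payoffs and use $\langle\nabla f(x_s),x_s-p\rangle\ge f(x_s)-f(p)$. For every plan $p$,
$$0\le E_t(p)\le KN_t-\sum_{s\le t}\Big(\varepsilon_sG(x_s,p)+\mu_s[f(x_s)-f(p)]+u(p,y_s)-u(x_s,y_s)\Big). \tag{23}$$
So the regret of player 1 is $O(t^{1-b})$, and $\operatorname{expl}(\bar x_t)=O(t^{-b})$ by (1).

The set $X_0$ is cut out of $X$ by finitely many linear inequalities. Hoffman's (1952) error bound therefore gives $\operatorname{dist}(x,X_0)\le C\operatorname{expl}(x)$ on $X$. Since $f$ is convex and Lipschitz,
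$$\sum_{s\le t}[f(x_s)-f(z)]\ge-O(t^{1-b}).$$

Let $U_t=\sum_{s\le t}\mu_s[f(x_s)-f(z)]$. By (12) and $a<2b$,
$$U_t\ge-O(t^{1-2b})=-o(\tau_t).$$
On the other hand, (23) with $p=z$, together with (1), gives $U_t\le O(\tau_t)$. Summing by parts with the increasing weights $1/\mu_s$, and using $b<a$,
$$\Big|\sum_{s\le t}[f(x_s)-f(z)]\Big|\le\frac2{\mu_t}\max_{s\le t}|U_s|=O(t^{1-a+b})=o(t).$$

By convexity, every limit point of $\bar x_t$ lies in $S$. Hence (13) holds for the winner $z$ of $S$. Substituting (13), the lower bound on $U_t$ and (1) into (23) gives $E_t(z)=o(\tau_t)$. Lemma B.2 then gives $x_t\to z$. ∎
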